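# All-or-Nothing Cost of Adaptation in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning with a nested family of state aggregations, when the player does not know which one fits the environment. In bandits, choosing the resolution has a polynomial cost. General model selection methods pay the same cost in reinforcement learning: their regret is $S\sqrt T$ instead of $\sqrt{ST}$ for an aggregation with $S$ cells. We show that this cost can be removed. For any $B\ge\sqrt T$, a single algorithm has regret $B+\sqrt{ST}$ for all $S\le B$ at once, up to a factor polynomial in the horizon, the number of actions and $\log T$. The threshold is sharp: slightly above $S=B$, linear regret is unavoidable. Together these results determine all the admissible rate functions.

## 1 Introduction

A standard way to learn in a large Markov decision process (MDP) is to group its states into $S$ cells. If states in the same cell behave alike up to an error $\varepsilon$, the regret after $T$ episodes can be made of order

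$$\sqrt{ST}+T\varepsilon. \tag{1}$$

The player seldom knows which resolution is right. For continuum-armed bandits, Hadiji [7] computed the price of this ignorance. A player who wants regret $B$ on simple problems must accept regret $ST/B$ on problems that need $S$ cells. At $B=\sqrt T$, the factor $\sqrt S$ in (1) is squared.

A tree of states can imitate any set of arms, so one expects the same price in MDPs. The best general guarantees we know of do pay it. We ask:

> *What does it cost not to know the right aggregation of the states?*

**All or nothing.** Up to a threshold it costs nothing, and beyond the threshold the regret is linear. As an example, one anytime algorithm guarantees

$$\operatorname{poly}(A,H,\log T)\,\big(\sqrt{ST}+S^2+T\varepsilon\big) \tag{2}$$

for every aggregation in a nested family, where $A$ is the number of actions and $H$ the horizon. No assumption of reachability, coverage or separation is made. The term $S^2$ is necessary.

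### 1.1 Related work

**Adaptation in bandits.** Lattimore [11] and Locatelli and Carpentier [14] proved that adaptation has a cost. Hadiji [7] introduced admissible rate functions and matched the lower bound with an algorithm that keeps the distribution of its past plays for later use. We borrow both ideas. Related frontiers appear in [16, 22].

**Model selection in reinforcement learning.** Maillard, Munos and Ryabko [15] studied the choice among state representations in a more general, non-episodic setting. The bounds in that line of work grow like $T^{2/3}$ or involve the sizes of all the candidates [15, 18]. Ortner and Ryabko [19] raised the question for discretizations of continuous MDPs, and [9] treats offline data. Black-box methods [2, 12, 20] turn the rate $\sqrt{ST}$ into $S\sqrt T$ or $\sqrt S\,T^{2/3}$.

**Testing rather than learning.** It is easier to detect that a vector of means is nonzero than to estimate it [8]. Foster, Krishnamurthy and Luo [5] used this for linear contextual bandits, with a rate $T^{2/3}$ under eigenvalue conditions. As noted in [12], that approach needs an exploration policy to be given, which is what an MDP does not provide.

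### 1.2 Contributions and outline

Section 2 states the lower bound and identifies the admissible rate functions (Theorems 1 and 2). Section 3 presents the algorithm and its regret bound (Theorem 3), which is proved in Section 4. The new ingredient is a test that runs backwards through the episode and feeds its own noisy error estimates back in as test functions. It certifies a value against a fine aggregation without estimating the fine model.

## 2 Setting and limits to adaptation

### 2.1 Notation and known rates

An episode has $H$ steps and starts from a fixed state $x_1$ of a standard Borel space $\mathcal X$. At step $h$, in state $x$, the player picks one of $A\ge2$ actions $a$. She observes a reward $Y\in[0,1]$ with mean $r_h(x,a)$ and a next state $x'\sim P_h(\cdot\mid x,a)$. The law of $(Y,x')$ depends only on $(h,x,a)$.

We write $\mathcal T_hf=r_h+P_hf$. The value of a policy is $V^\pi$, and the optimal value is $V^\star$. If $G_t$ is the total reward of episode $t$, the regret is

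$$\overline R_T=TV^\star-\mathbb E\sum_{t\le T}G_t .$$

The player is given measurable partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\mathcal X$, each refining the previous one, with $|\mathcal P_j|\le 2^j$. Any nested family can be put in this form by taking its finest member with at most $2^j$ cells. The unknown *error of level $j$* is

$$\varepsilon_j=\sup\Big\{|r_h(x,a)-r_h(y,a)|+\|P_h(\cdot\mid x,a)-P_h(\cdot\mid y,a)\|_1\Big\}, \tag{3}$$

where the supremum is over $h$, $a$, and $x,y$ in a common cell of $\mathcal P_j$. It is nonincreasing in $j$. The next-state laws themselves are arbitrary.

**Known level.** If $j$ and $\varepsilon_j$ are given, Q-learning on the cells achieves (1) with $S=2^j$ [3, 10]. Conversely, for dyadic partitions of $[0,1)$ and $H\ge2$, every algorithm has regret at least $c\min\{\sqrt{2^jT},T\}$ on some MDP with $\varepsilon_j=0$. This is the usual contextual bandit bound (the hypercube argument of [21]): move to a uniform state, and place a two-armed bandit in each cell.

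### 2.2 Lower bound: a threshold for learning

In this subsection $\mathcal X=[0,1)$, the partitions are dyadic, and $A=2$.

**Theorem 1.** *Let $B\ge1$, $H\ge11+\log_2B$ and $2^j\ge3400\,BH$. If an algorithm has $\overline R_T\le B$ on every MDP with $\varepsilon_1=0$, then it has $\overline R_T\ge T/4$ on some MDP with $\varepsilon_j=0$.*

The proof is in Appendix B. To discuss optimality, take $H=11+\lceil\log_2T\rceil$. For $\sigma\in[0,1]$, let $\mathcal C_T(\sigma)$ be the class of MDPs with $\varepsilon_j=0$ for $j=1+\lfloor\sigma\log_2T\rfloor$. These need about $T^\sigma$ cells. The next definition follows [7].

**Definition.** An algorithm, which may know $T$, *achieves* a nondecreasing function $\theta:[0,1]\to[0,1]$ if $\sup_{\mathcal C_T(\sigma)}\overline R_T=O(T^{\theta(\sigma)+u})$ for all $\sigma$ and all $u>0$. An achievable $\theta$ is *admissible* if no other achievable function lies below it pointwise.

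**Theorem 2.** *The admissible rate functions are exactly*

$$\theta_m(\sigma)=\begin{cases}\max\{m,\ (1+\sigma)/2\}&\text{if }\sigma\le m,\\[2pt] 1&\text{if }\sigma>m,\end{cases}\qquad m\in[1/2,1).$$

In the same coordinates, the bandit frontier is $\max\{m,\min\{1,1+\sigma-m\}\}$ [7, 22]. It climbs continuously to $1$ at $\sigma=m$. The function $\theta_m$ pays only the larger of the budget $m$ and the minimax exponent until $\sigma=m$, and then it jumps.

### 2.3 Why is there room below the threshold?

The nodes of a tree that imitates $S$ arms have disjoint successors. So no small partition fits the tree in the sense of (3), even when almost all its leaves pay the same reward. This is why the bandit lower bound does not transfer. It would transfer if (3) compared only cell-to-cell transition probabilities, as in bisimulation [13].

Now suppose a region looks worse by $\Delta$, and the player fears errors of size $\Delta$ spread over its $S$ fine cells. Detecting them takes about $\sqrt S/\Delta^2$ visits, at a total cost of $\sqrt S/\Delta$. This is at most $\sqrt T$ exactly when $\Delta\ge\sqrt{S/T}$, the precision required by (1).

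The difficulty is that errors must be averaged under the state distribution of the optimal policy. That distribution is unknown, and it may be concentrated on cells that only fine policies can target.

## 3 An admissible algorithm

Let $c_0$ be a large absolute constant, and set

$$\ell=\lceil c_0\ln(AHT)\rceil,\qquad \Lambda=AH\ell,\qquad \Gamma=\Lambda^4,\qquad \eta_j=\sqrt{2^j/T},\qquad B_j=T\eta_j .$$

The letter $C$ denotes absolute constants that do not depend on $c_0$, so a factor $\ell$ absorbs them. Every deviation bound below fails with conditional probability at most $4\cdot2^{-\ell}$, and a run uses at most $\ell(AHT)^C$ of them. They therefore hold together with probability at least $1-1/(HT)$, which is what "w.h.p." refers to.

The algorithm keeps a *working level* $i$ and behaves as if $\varepsilon_i\le\eta_i$. It checks this belief against the levels $j$ with

$$i\le j,\qquad 2^j\le B_i. \tag{4}$$

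For such levels,

$$\eta_i\le\eta_j\le \eta_j^2/\eta_i=2^j/B_i\le1. \tag{5}$$

A *level-$j$ pair* is $z=(c,a)$ with $c\in\mathcal P_j$, and $\bar z$ is the level-$i$ pair containing it. Functions of pairs are also read as functions of $(x,a)$.

### 3.1 A building block: coarse Q-learning that visits fine cells

We use the Q-learning of [10] at level $i$, with an additional bonus of order $1/N$ on level-$j$ pairs. The bonus plays the role of inverse gap weighting [1, 6]. It depends on weights $\beta_h(c)\ge1$, $c\in\mathcal P_j$, with $\sum_c\beta_h(c)\le2AB_i$ for each $h$. Let

$$\rho=H(1+4H),\qquad \alpha_k=\frac{H+1}{H+k},\qquad e_k=\rho\big(\eta_i+2\sqrt{H\ell/k}\big).$$

**Algorithm 1: Explore$(j,\beta,n)$.** Keep tables $q_h$ on level-$i$ pairs, initially equal to $\rho$, and visit counts $N_h$ of level-$j$ pairs. In each of $n\le T$ episodes:

1. Set $w_h(c,a)=\min\{1,\Gamma\beta_h(c)/N_h(c,a)\}$ and $Q_h=q_h+4Hw_h$. Set $U_h=\min\{\rho,\max_aQ_h\}$ and $U_{H+1}=0$.
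2. Play greedily with respect to $Q$.
3. For each $h$, if the level-$i$ pair of step $h$ was visited for the $k$-th time, replace its entry $q$ by $(1-\alpha_k)q+\alpha_k\big(Y+U_{h+1}(x')+e_k\big)$.

Return the final $N$ and $w$, and the uniform mixture $\bar\pi$ of the $n$ policies played.

**Lemma 1.** *If $\varepsilon_i\le\eta_i$, then w.h.p. $n(V^\star-V^{\bar\pi})\le\Lambda^7B_i$, and every policy $\pi$ satisfies*

$$V^\pi+4H\,\mathbb E_\pi\sum_hw_h(x_h,a_h)\le V^\star+\Lambda^7B_i/n. \tag{6}$$

The memorized mixture $\bar\pi$ provides fresh data at low cost. Call $z$ *frequent* at step $h$ if $N_h(z)\ge\Gamma$. To *replay the run at step $h$*, play independent episodes of $\bar\pi$ until each frequent $z$ has been seen $N_h(z)$ times at that step. Keep the first $N_h(z)$ transitions $(Y,x')$ from each such $z$.

**Lemma 2.** *In any MDP, the transitions kept in a replay are independent given the past. Those from $z$ have a common law, determined by $(\bar\pi,h,z)$, which is a mixture of the laws at points $(x,a)\in z$. W.h.p. the replay lasts at most $8n$ episodes.*

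Both lemmas are proved in Appendix A.

### 3.2 Memorize, Replay, Audit: the MeRA algorithm

Set $W=2H$ and $\gamma=720H^4$.

**Algorithm 2: Audit$(i,j,n)$.**

1. *Coarse run.* Call Explore$(i,\beta\equiv1/\eta_i,n)$, and denote its counts and bonus by $N'$ and $w'$. Replay it at each step $h<H$. For each frequent $\bar z$, let $\hat\nu_{h,\bar z}$ be the empirical law of the next states.

2. *Fine run.* Call Explore$(j,\beta,n)$ with
$$\beta_1(c)=\frac{B_i}{2^j}+\frac{\mathbf 1\{x_1\in c\}}{\eta_i},\qquad \beta_{h+1}(c)=\frac{B_i}{2^j}+\frac1{\eta_i}\sum_{\bar z\text{ frequent}}\hat\nu_{h,\bar z}(c).$$
Denote its counts and bonus by $N$ and $w$. Put $b_h(z)=\min\{1,\ \Gamma\eta_j+w'_h(\bar z)+w_h(z)\}$, and call $z$ *known* at step $h$ if $b_h(z)<1$.

3. *Values.* Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, replay the coarse run at step $h$, and let $\hat q_h(\bar z)$ be the average of $Y+\hat V_{h+1}(x')$. Put
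$$\hat Q_h(z)=\begin{cases}\hat q_h(\bar z)+b_h(z)&\text{if }z\text{ is known},\\ 2(H-h+1)&\text{otherwise},\end{cases}\qquad \hat V_h=\max_a\hat Q_h .$$

4. *Test.* Perform $\ell$ rounds of the following. Set $f_{H+1}=0$. For $h=H,\dots,1$, replay the fine run twice at step $h$. For each known $z$, let $\xi^{(1)}(z)$ and $\xi^{(2)}(z)$ be the averages, in the two replays, of the vector
$$\Big(\frac{Y+\hat V_{h+1}(x')-\hat q_h(\bar z)}{W},\ f_{h+1}(x')\Big).$$
Draw independent standard Gaussians $\zeta(z)$, and define on $\mathcal P_j$
$$f_h(c)=\gamma\sum_{a:\ z=(c,a)\text{ known}}\frac{\langle\xi^{(1)}(z),\xi^{(2)}(z)\rangle+\zeta(z)/N_h(z)}{b_h(z)}. \tag{7}$$
Stop and **reject** if $\|f_h\|_\infty>1$, or if $h=1$ and $|f_1(x_1)|>\eta_j$.

5. Return $\hat V_1(x_1)-\Lambda^7(B_i/n+\eta_j)$.

The weights satisfy the requirements of Section 3.1, by (4) and $2^i/\eta_i=B_i$. If $z$ is known, then $z$ is frequent in the fine run and $\bar z$ is frequent in the coarse run. Also $0\le\hat V_h\le2(H-h+1)$, so the vectors averaged in step 4 lie in $[-1,1]^2$.

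The function $f_h$ is a very noisy estimate of the weighted squared errors at step $h$. We need its average under the optimal policy, which cannot be sampled. So we test $f_h$ at step $h-1$, and continue until step $1$, where all policies are in the same state. The Gaussian term makes it unlikely that noise cancels a real error along the way.

**Proposition 1.** *Under (4) and for $n\le T$, the following hold w.h.p.*

*(a) The audit lasts at most $\Lambda^2n$ episodes.*

*(b) It rejects, or it returns at least $V^\star-2\Lambda^7(B_i/n+\eta_j+\varepsilon_j)$.*

*(c) If $\varepsilon_i\le\eta_i$, it does not reject and returns at most $V^\star$. Moreover $\sum_t(V^\star-V^{\pi_t})\le\Lambda^9B_i$ over its episodes, where $\pi_t$ is the policy or mixture used in episode $t$.*

The main algorithm runs audits of doubling length. It monitors its rewards against the last certified value, in the manner of [12, 15, 20].

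**Algorithm 3: MeRA$(B,T)$.** Start at level $i_0=\lceil\log_2(B^2/T)\rceil$. On entering a level $i$, set $M=0$ and run *epochs* $n=1,2,4,\dots$

- In epoch $n$, call Audit$(i,j,n)$ for each $j$ satisfying (4). At the end, set $M$ to the largest returned value.
- Move at once to level $i+1$ if an audit rejects, or if the sum of $M-G_t$ over the current epoch exceeds $\Lambda^{10}B_i$.

If $2^i>T$, play arbitrarily. Stop after $T$ episodes.

**Theorem 3.** *Let $\sqrt T\le B\le T$. For every MDP and every $j$ with $2^j\le B$, MeRA satisfies*

$$\overline R_T\le\Lambda^{13}\big(B+\sqrt{2^jT}+T\varepsilon_j\big).$$

### 3.3 Discussion: anytime version and optimality

Restart MeRA with horizons $2^k$ and budgets $2^{k/2}$. For a given $j$, the runs with $2^k<4^j$ last fewer than $2\cdot4^j$ episodes in total, and Theorem 3 covers the others. This gives (2) with $S=2^j$, for all $j$ and $T$.

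The exponent of $S^2$ cannot be lowered. Indeed, take $H$ of order $\log T$. Any bound of this type is $\sqrt T\operatorname{polylog}T$ when $\varepsilon_1=0$. Theorem 1 then forces regret $T/4$ at some $S=\sqrt T\operatorname{polylog}T$.

With $B=\min\{T,2T^m\}$, MeRA achieves $\theta_m$. The choice of $B$ thus selects one of the admissible curves, as it does in [7].

## 4 Proof of Theorem 3

We first prove Proposition 1, dropping the index $h$ when it is clear. An audit makes two calls to Explore and at most $4H\ell$ replays. So Lemma 2 gives (a), and Lemma 1 gives the last claim of (c).

In a given round of the test, let $\delta_h(z)$ be the common mean of $\xi^{(1)}(z)$ and $\xi^{(2)}(z)$, conditionally on the past before these two replays. For a probability $\nu$, write $\nu(f)$ for the mean of $f$.

### 4.1 An audit that passes is correct

Fix an optimal policy. Let $d_h$ be the law of its state at step $h$, and let $\mathbb E_\star$ be the expectation under it. Define

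$$v_h=\sum_{z=(c,a)\text{ known}}d_h(c)\,\frac{\|\delta_h(z)\|^2}{b_h(z)} .$$

**Lemma 3.** *Given the past before the two replays at step $h$,*

$$\mathbb P\big(|d_h(f_h)|<(W^2+1)\,v_h\big)\le\frac1{2H}.$$

*Proof.* We may assume $v>0$. With sums over known pairs, put

$$Z=\sum_z\frac{d(c)\,\langle\xi^{(1)}(z),\xi^{(2)}(z)\rangle}{b(z)},\qquad s^2=\sum_z\Big(\frac{d(c)}{N(z)b(z)}\Big)^2 .$$

Then $d(f)=\gamma(Z+s\zeta)$, where $\zeta$ is a standard Gaussian independent of $Z$, and $\mathbb EZ=v$.

The covariance $\Sigma$ of $\xi^{(1)}(z)$ has trace at most $2/N(z)$. Hence the inner product has variance

$$2\delta^\top\Sigma\delta+\operatorname{tr}\Sigma^2\le4\|\delta\|^2/N+4/N^2 .$$

Each ratio $d(c)/(Nb)$ is at most $s$, so $\operatorname{Var}Z\le4sv+4s^2$.

Since $W^2+1\le5H^2$, the event of the lemma implies $|Z+s\zeta|<v/(144H^2)$.

- If $s\ge v/(72H)$, bounding the Gaussian density shows that this has probability at most $v/(144H^2s)\le1/(2H)$.
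- Otherwise $\operatorname{Var}(Z+s\zeta)\le9sv\le v^2/(8H)$. The event requires a deviation of at least $v/2$ from the mean, and Chebyshev's inequality gives $1/(2H)$. ∎

*Proof of (b).* Consider a round that does not reject, and in which $|d_h(f_h)|\ge(W^2+1)v_h$ for all $h$. Let $\mathcal B=\sum_h\mathbb E_\star b_h(x_h,a_h)$.

If $(x,a)$ belongs to a known pair $z$, then Lemma 2 and (3) give

$$|P_hf_{h+1}(x,a)|\le\|\delta_h(z)\|+\varepsilon_j\le b_h(z)+\|\delta_h(z)\|^2/b_h(z)+\varepsilon_j .$$

On other pairs, $|P_hf_{h+1}|\le1=b_h$. Averaging under the optimal policy, for $h<H$,

$$(W^2+1)v_{h+1}\le|d_{h+1}(f_{h+1})|\le\mathbb E_\star b_h+v_h+\varepsilon_j .$$

Also $(W^2+1)v_1\le|f_1(x_1)|\le\eta_j$. Summing these inequalities,

$$W^2\sum_hv_h\le\eta_j+\mathcal B+H\varepsilon_j. \tag{8}$$

We turn to the values. On a known pair,

$$\mathcal T_h\hat V_{h+1}-\hat Q_h\le W\|\delta_h\|+W\varepsilon_j-b_h\le\frac{W^2\|\delta_h\|^2}{2b_h}-\frac{b_h}2+W\varepsilon_j .$$

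On other pairs the left side is at most $-1=-b_h$. Since $\hat V_h\ge\hat Q_h$, telescoping and (8) give

$$V^\star-\hat V_1(x_1)\le\sum_h\mathbb E_\star\big[\mathcal T_h\hat V_{h+1}-\hat Q_h\big]\le\frac{W^2}2\sum_hv_h-\frac{\mathcal B}2+HW\varepsilon_j\le\eta_j+3H^2\varepsilon_j .$$

The function $\hat V_1$ is fixed before the test starts. If it violates the final inequality, then by Lemma 3 each round rejects with conditional probability at least $1/2$. All $\ell$ rounds then pass with probability at most $2^{-\ell}$. This proves (b). ∎

### 4.2 A correct level passes the audit

Assume $\varepsilon_i\le\eta_i$. For a pair $\bar z$ that is frequent at step $h$ of the coarse run, let $\nu_{h,\bar z}$ be the law of the next state in its replays, and put

$$\tau_h(\bar z)=\eta_j+\sqrt{\ell/N'_h(\bar z)} .$$

By the Chernoff and Hoeffding bounds, w.h.p., for all such $\bar z$, all $c\in\mathcal P_j$ and all $(x,a)\in\bar z$,

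$$\nu_{h,\bar z}(c)\le2\hat\nu_{h,\bar z}(c)+8\ell/N'_h(\bar z)\quad(h<H), \tag{9}$$

$$|\hat q_h(\bar z)-\mathcal T_h\hat V_{h+1}(x,a)|\le W\tau_h(\bar z). \tag{10}$$

A known pair satisfies $b=\Gamma\big(\eta_j+1/(\eta_iN')+\beta/N\big)$. With (5), this yields

$$Nb\ge\Gamma\beta,\qquad \tau^2\le2\ell\eta_jb/\Gamma,\qquad W\tau\le b. \tag{11}$$

**The test does not reject.** In each round we prove, by backward induction on $h$, the statement

$$(I_h):\qquad \|f_h\|_\infty\le1,\quad\text{and if }h\ge2,\ \ |\nu_{h-1,\bar z}(f_h)|\le\tau_{h-1}(\bar z)\text{ for all frequent }\bar z .$$

It holds for $h=H+1$. Assume $(I_{h+1})$, and let $z$ be known at step $h$.

The first coordinate of $\delta(z)$ is at most $\tau$ in absolute value, by (10). Every law $P_h(\cdot\mid x,a)$ with $(x,a)\in\bar z$ is within $\eta_i$ of $\nu_{h,\bar z}$, so the second coordinate is at most $2\tau$ in absolute value. By (11),

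$$\|\delta(z)\|^2/b(z)\le10\ell\eta_j/\Gamma. \tag{12}$$

Let $\nu$ be a probability fixed before the two replays, and put $\chi(\nu)=\sum_c\nu(c)^2/\beta_h(c)$. Expanding (7),

$$\frac{\nu(f_h)}\gamma=\sum_{z\text{ known}}\frac{\nu(c)}{b}\Big(\|\delta\|^2+\langle\xi^{(1)}-\delta,\delta\rangle+\langle\xi^{(1)},\xi^{(2)}-\delta\rangle+\frac\zeta N\Big).$$

The first term contributes at most $10A\ell\eta_j/\Gamma$, by (12).

W.h.p., $\|\xi^{(1)}-\delta\|\le2\sqrt{\ell/N}$ for all known pairs. Apply Hoeffding's inequality to the second term, and to the third term conditionally on the first replay. Apply the Gaussian tail bound to the fourth. W.h.p. these three terms contribute at most $C\sqrt\ell\,s_\nu$ in absolute value, where

$$s_\nu^2=\sum_{z\text{ known}}\frac{\nu(c)^2}{b^2N}\Big(\|\delta\|^2+\frac\ell N\Big)\le\frac{10A\ell}{\Gamma^2}\sum_c\frac{\nu(c)^2}{\beta(c)}\Big(\eta_j+\frac1{\beta(c)}\Big)\le\frac{20A\ell}{\Gamma^2}\,\frac{2^j}{B_i}\,\chi(\nu).$$

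The first inequality uses (11) and (12). The second uses (5) and $\beta\ge B_i/2^j$. Since $C\gamma A\ell/\Gamma\le1/4$ for large $c_0$, we obtain

$$|\nu(f_h)|\le\frac14\Big(\eta_j+\sqrt{\chi(\nu)\,2^j/B_i}\Big). \tag{13}$$

We use (13) for three kinds of $\nu$.

- For a point mass, $\chi\le1$. Taking one point in each cell gives $\|f_h\|_\infty\le1$.
- For $\nu=\nu_{h-1,\bar z}$, we have $\beta_h\ge\max\{1,\hat\nu_{h-1,\bar z}/\eta_i\}$. So (9) gives $\chi\le2\eta_i+8\ell/N'$, and (5) gives $\chi\,2^j/B_i\le2\eta_j^2+8\ell/N'\le8\tau^2$. Hence $|\nu(f_h)|\le\tau_{h-1}(\bar z)$.
- For $h=1$ and the point mass at $x_1$, we have $\chi\le\eta_i$. Hence $|f_1(x_1)|\le\eta_j$.

This completes the induction and shows that no round rejects.

**The returned value is at most $V^\star$.** By (10) and (11), $\hat Q_h-\mathcal T_h\hat V_{h+1}\le2b_h$ on known pairs. On other pairs this difference is at most $W=Wb_h$. For the policy $\hat\pi$ that is greedy with respect to $\hat Q$, telescoping gives

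$$\hat V_1(x_1)\le V^{\hat\pi}+2H\,\mathbb E_{\hat\pi}\sum_h(w'_h+w_h)+2H^2\Gamma\eta_j .$$

Averaging (6) over the two runs bounds the right side by $V^\star+\Lambda^7(B_i/n+\eta_j)$. This finishes the proof of Proposition 1. ∎

### 4.3 Conclusion

Fix $j$ with $2^j\le B$. Let $i^\star$ be the smallest $i\ge\max\{i_0,j\}$ with $\eta_i\ge\varepsilon_j$. Then $\varepsilon_{i^\star}\le\eta_{i^\star}$ and

$$B_{i^\star}\le\sqrt2\,\max\{B,\ \sqrt{2^jT},\ T\varepsilon_j\}.$$

If $2^{i^\star}>T$, the theorem follows from $\overline R_T\le HT$. Assume now that $2^{i^\star}\le T$.

A completed epoch $n$ lasts at least $2n$ episodes, so only epochs with $n\le T$ are started. An interrupted audit is a prefix of a complete one, to which Proposition 1 applies. We work on the event where that proposition holds for all audits, and where $\sum_t(V^{\pi_t}-G_t)\le H\sqrt{T\ell}$ over every interval of episodes. The latter holds w.h.p. by Azuma's inequality.

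**The level never exceeds $i^\star$.** At level $i^\star$, part (c) shows that no audit rejects and that $M\le V^\star$. An epoch contains at most $\ell$ audits, so the monitored sum stays below

$$\ell\Lambda^9B_{i^\star}+H\sqrt{T\ell}\le\Lambda^{10}B_{i^\star}.$$

**Every epoch has small regret.** Consider epoch $n$ at a level $i\le i^\star$. By (a), its length $L$ is at most $\min\{T,\ell\Lambda^2n\}$. Since $M\le2H$, the monitoring rule gives

$$\sum_t(V^\star-G_t)\le L(V^\star-M)+\Lambda^{10}B_i+2H .$$

If $n=1$, then $L(V^\star-M)\le H\ell\Lambda^2$.

If $n\ge2$, the level $j'=\max\{i,j\}$ satisfies (4), because $2^j\le B\le B_i$. Its audit passed in the previous epoch, so (b) gives

$$L(V^\star-M)\le2\Lambda^7L\big(2B_i/n+\eta_{j'}+\varepsilon_j\big)\le4\ell\Lambda^9B_i+2\Lambda^7(B_{i^\star}+T\varepsilon_j).$$

Each epoch thus costs at most $C\Lambda^{10}(B_{i^\star}+T\varepsilon_j)$, and there are at most $\ell^2$ epochs. The failure event adds at most $1$ to the expected regret. Theorem 3 follows. ∎

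## 5 Further considerations

**Hölder MDPs.** Let $\mathcal X=[0,1]^p$, and build the partitions by halving the coordinates in turn. If rewards and transitions are $\alpha$-Hölder as in [19], then $\varepsilon_j=O(2^{-j\alpha/p})$. Take $B=T^{(p+1)/(p+2)}$ and $2^j\approx T^{p/(2\alpha+p)}$ in Theorem 3. This gives the minimax rate $T^{(\alpha+p)/(2\alpha+p)}$, with polynomial dependence on $H$, for all $\alpha\in[p/(2p+2),1]$ at once.

**Limitations.** The power of $\Lambda$ has not been optimized. Theorem 3 holds for every horizon, but Theorem 1 needs $H\gtrsim\log B$, so we do not determine the rates above the threshold when $H$ is constant. Our proof also uses that the partitions are nested.

## Appendix A. Omitted proofs

### A.1 Lemma 1: the exploration routine

Let $\alpha_k^l=\alpha_l\prod_{u=l+1}^k(1-\alpha_u)$ for $1\le l\le k$. These weights sum to $1$ over $l$, and by [10, Lemma 4.1],

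$$\frac1{\sqrt k}\le\sum_l\frac{\alpha_k^l}{\sqrt l}\le\frac2{\sqrt k},\qquad\sum_l(\alpha_k^l)^2\le\frac{2H}k,\qquad\sum_{k\ge l}\alpha_k^l=1+\frac1H .$$

In particular $e_k\le\sum_l\alpha_k^le_l\le2e_k$.

Superscripts $t$ refer to episodes, and tables are taken at the start of the episode. Suppose a level-$i$ pair $\bar z$, with action $a$, was visited at step $h$ in episodes $t_1<\dots<t_k$ before episode $t$, with $k\ge1$. Then

$$q_h^t(\bar z)=\sum_l\alpha_k^l\big(Y_h^{t_l}+U_{h+1}^{t_l}(x_{h+1}^{t_l})+e_l\big).$$

Take either $F^t=U_{h+1}^t$ or $F^t=V_{h+1}^\star$. Both are predictable, with values in $[0,\rho]$. Azuma's inequality and $\varepsilon_i\le\eta_i$ give, w.h.p., for all $h$, $\bar z$, $k$ and all $(x,a)\in\bar z$,

$$\Big|\sum_l\alpha_k^l\big(Y_h^{t_l}+F^{t_l}(x_{h+1}^{t_l})-\mathcal T_hF^{t_l}(x,a)\big)\Big|\le e_k. \tag{14}$$

**Optimism.** Let $\tilde V$ be the optimal value function for the rewards $r+4Hw$, where $w$ is the final bonus. Then $V_h^\star\le\tilde V_h\le\rho$, and $w\le w^t$ for all $t$.

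Suppose $U_{h+1}^t\ge\tilde V_{h+1}$ for all $t$. Then (14) gives $q_h^t\ge\mathcal T_h\tilde V_{h+1}$, which also holds on unvisited pairs. Hence $U_h^t\ge\tilde V_h$. By backward induction this is true for all $h$ and $t$. The argument is pathwise, so it does not matter that $\tilde V$ depends on the data.

**Summing the errors.** Define the nonnegative quantities

$$\phi_h=\sum_t(U_h^t-V_h^\star)(x_h^t),\qquad g_h=\sum_t\big(V_h^\star(x_h^t)-Q_h^\star(x_h^t,a_h^t)\big).$$

Since play is greedy, $\phi_h+g_h\le\sum_t(Q_h^t-Q_h^\star)(x_h^t,a_h^t)$. By (14) with $F=V^\star_{h+1}$, the term of episode $t$ is at most

$$\sum_l\alpha_k^l(U_{h+1}^{t_l}-V_{h+1}^\star)(x_{h+1}^{t_l})+3e_k+4Hw_h^t(x_h^t,a_h^t).$$

At a first visit it is at most $\rho+4Hw^t_h(x_h^t,a_h^t)$.

We sum over $t$. The weighted sums contribute at most $(1+1/H)\phi_{h+1}$, and first visits add at most $\rho A2^i\le\rho AB_i$. By Cauchy–Schwarz, the terms $e_k$ sum to at most

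$$\rho n\eta_i+4\rho\sqrt{H\ell A2^in}\le5\rho\sqrt\Lambda\,B_i .$$

Finally,

$$\sum_tw_h^t(x_h^t,a_h^t)\le\sum_{c,a}\Gamma\beta_h(c)(2+\ln n)\le2A^2\ell\,\Gamma B_i .$$

Therefore $\phi_h+g_h\le(1+1/H)\phi_{h+1}+CA^2H\ell\,\Gamma B_i$. Unrolling this recursion gives

$$\phi_1+\sum_hg_h\le C\Lambda^6B_i .$$

Inequality (6) follows from $n(\tilde V_1(x_1)-V^\star)\le\phi_1$. The contribution of episode $t$ to $\sum_hg_h$ lies in $[0,H^2]$ and has conditional mean $V^\star-V^{\pi_t}$. So Azuma's inequality gives $n(V^\star-V^{\bar\pi})\le C\Lambda^6B_i+H^2\sqrt{n\ell}\le\Lambda^7B_i$. ∎

### A.2 Lemma 2: replays

Condition on the sequence of pairs visited at step $h$ in the successive replayed episodes. The transitions are then independent, each with the conditional law given its pair. Which transitions are kept depends only on this sequence. This proves the distributional claims.

Let $\mu(z)$ be the probability that $\bar\pi$ visits $z$ at step $h$. Then $n\mu(z)$ is the sum of the conditional probabilities of the visits counted by $N_h(z)$. The exponential supermartingale bound gives

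$$\mathbb E\exp\big(N_h(z)-2n\mu(z)\big)\le1 .$$

So w.h.p. $N_h(z)\le2n\mu(z)+\ell$, and $n\mu(z)\ge N_h(z)/4$ for every frequent pair. In $8n$ replayed episodes, the number of visits to $z$ is binomial with mean at least $2N_h(z)$. It is below $N_h(z)$ with probability at most $e^{-N_h(z)/4}\le e^{-\ell}$. ∎

### A.3 Theorem 2: admissible rate functions

Theorem 3 with $B=\min\{T,2T^m\}$ and the trivial bound $\overline R_T\le HT$ show that $\theta_m$ is achievable.

Conversely, let $\theta$ be achievable and put $m=\theta(0)$. The minimax lower bound of Section 2.1 gives $\theta(\sigma)\ge(1+\sigma)/2$, so $m\ge1/2$. Monotonicity gives $\theta\ge m$. For $\sigma>m$, apply Theorem 1 with $B=T^{m'}$, where $m<m'<\sigma$, and $T$ large. It gives $\theta(\sigma)=1$.

Hence $\theta\ge\theta_m$ if $m<1$. If $m=1$, then $\theta\equiv1$, which is not admissible. It remains to check that the $\theta_m$ are pairwise incomparable. For $m<m'<1$, we have $\theta_m(0)<\theta_{m'}(0)$, while $\theta_{m'}(m')<1=\theta_m(m')$. ∎

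## Appendix B. Proof of the lower bound

We hide a combination lock, of the kind used in [4], inside an MDP whose transitions look uniform. As for sparse planted partitions [17], the structure is invisible while the graph of observations has no cycles.

**The instances.** Put $n=\lceil16B\rceil$, $D=\lceil\log_2(8n)\rceil$ and $S=2^{j-1}$. The assumptions give

$$H\ge D+2,\qquad u:=n(D+1)/S\le1/100,\qquad S\ge4\cdot2^D .$$

In the right half of $[0,1)$, after step $1$, there is no reward and the next state is uniform on that half. At step $1$, one action pays $1/2$ and leads to a uniform point of the right half. The other action, *entering*, pays nothing and leads to a uniform point of the left half, which has $S$ cells of level $j$.

Steps $2,\dots,D+2$ form *layers* $0,\dots,D$. After layer $D$, the state moves to a uniform point of the right half.

In the MDP $\mathcal M_0$, every action in the left half at a layer $k<D$ leads to a uniform point of the left half, and the layers give no reward. It has $\varepsilon_1=0$.

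For the alternatives, draw independently for each vertex $(k,c)$, that is, each layer $k$ and left cell $c$:

- a *label*, equal to alive with probability $p_k(\text{alive})=2^{-k}$ and to dead otherwise;
- a *key*, which is a uniformly random action.

Call this collection $\omega$. The *target* of action $a$ at $(k,c)$ is "alive" if that vertex is alive and $a$ is its key, and "dead" otherwise.

In $\mathcal M_\omega$, the next state is uniform over the cells of layer $k+1$ whose label is the target. If there are none, it is uniform on the left half. An alive cell of layer $D$ pays $1$. This MDP has $\varepsilon_j=0$, and $V^\star=1$ if every layer contains an alive cell. Let $\mathcal M_\omega^\circ$ be the same MDP without the final payment.

**The observations under $\mathcal M_0$.** Each entry costs $1/2$. The number $N$ of entries therefore satisfies $\mathbb E_0N\le2B$, and $\mathbb P_0(N>n)\le1/8$.

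Stop the interaction just before entry $n+1$, or after $T$ episodes. Let $\mathcal D$ be the resulting transcript. Form the multigraph on the vertices $(k,c)$ with one edge for each observed transition between layers. Under $\mathbb P_0$, it is contained in the union of $n$ independent uniform paths.

A cycle requires $q\ge2$ distinct paths that meet in cyclic order at $q$ distinct vertices. For given paths and meeting layers, this has probability at most $S^{-q}$. So the event $F$ that the graph is a forest satisfies

$$\mathbb P_0(F)\ge1-\sum_{q\ge2}u^q\ge1-2u^2 .$$

Counting chains of paths in the same way, the component of a given path contains on average at most $\sum_{q\ge0}u^q\le2$ paths.

**The likelihood ratio.** Consider an edge $e$ that ends at a vertex of layer $k$ with label $L$. Put

$$K_e=\frac{\mathbf 1\{L\text{ is the target of }e\}}{p_k(L)},\qquad Z_e=\frac{\#\{\text{cells of layer }k\text{ with label }L\}}{S\,p_k(L)} .$$

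Whenever $\prod_eK_e>0$, the likelihood ratio of $\mathcal D$ between $\mathcal M_\omega^\circ$ and $\mathcal M_0$ is $\prod_eK_e/Z_e$.

The factor $K_e$ has prior mean $1$ when we integrate out the variables of either one of its endpoints. For the later endpoint this is immediate. For the earlier one, it holds because the target is "alive" with probability $2^{-(k-1)}/2=p_k(\text{alive})$.

On $F$, we can therefore integrate out leaves one at a time. This shows that the prior multiplied by $\prod_eK_e$ is a probability $\mathbb Q_{\mathcal D}$. Under it, each vertex keeps its prior marginal, and distinct components are independent.

**Comparing the joint laws.** Let $\mathbb P^\circ$ be the law of $(\omega,\mathcal D)$ when $\omega$ follows the prior and the player faces $\mathcal M_\omega^\circ$. Let $\tilde{\mathbb P}$ draw $\mathcal D$ from $\mathbb P_0(\cdot\mid F)$, and then $\omega$ from $\mathbb Q_{\mathcal D}$. On the support of $\tilde{\mathbb P}$,

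$$\frac{d\tilde{\mathbb P}}{d\mathbb P^\circ}=\frac{\prod_eZ_e}{\mathbb P_0(F)} .$$

We bound the mean of $Z_e$ under $\mathbb Q_{\mathcal D}$. A cell of layer $k$ outside the component of $e$ contributes exactly $1/S$. A cell inside it contributes at most $\mathbb E[1/p_k(L)]/S=2/S$. So the mean of $Z_e-1$ is at most the number of paths in that component, divided by $S$.

There are at most $nD$ edges, and $\ln Z_e\le Z_e-1$. Hence

$$\mathrm{KL}(\tilde{\mathbb P},\mathbb P^\circ)\le-\ln\mathbb P_0(F)+\frac{2u}{\mathbb P_0(F)}\le\frac1{32}.$$

By Pinsker's inequality, the two laws are within $1/8$ in total variation.

**Conclusion.** Under $\tilde{\mathbb P}$, the event $N>n$ has probability at most $0.126$. The probability that some visited cell of layer $D$ is alive is at most $n2^{-D}\le1/8$. Under the prior, some layer has no alive cell with probability at most $\sum_{k\le D}\exp(-S2^{-k})\le0.02$.

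So with $\mathbb P^\circ$-probability at least $1/2$, three things happen together: the player enters at most $n$ times, she never visits an alive cell of layer $D$, and every layer contains an alive cell. This event has the same probability when she faces $\mathcal M_\omega$, because the two MDPs agree until such a cell is visited. On it, $V^\star=1$ and every episode pays at most $1/2$.

The expected regret is nonnegative for each $\omega$, and $V^\star-G_t\ge0$ always holds when $V^\star=1$. The regret averaged over $\omega$ is therefore at least $T/4$, and some $\mathcal M_\omega$ attains this bound. ∎
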